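# Calibration gaps of binned risk scores with monotone likelihood ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which tables of outcome rates by group and risk category can be produced by binning a monotonically calibrated score whose risk distributions have a monotone likelihood ratio. For two groups, a table arises in this way if and only if its calibration gaps are nonnegative and two explicit tridiagonal matrices are positive semidefinite. The same matrices give sharp continued-fraction bounds on the risk at each threshold, and a sharp lower bound on the underlying miscalibration when the gaps are too large. On a natural scale, binning can explain a gap of 1 in a single category, but the largest gap it can sustain across $\ell$ consecutive categories is $1/(4\cos^2(\pi/(\ell+2)))$, which decreases to $1/4$. A table can fail the criterion although every coarser table passes, so no conditions on the confusion matrices at individual thresholds can replace it. For any number of groups, a table with $n$ categories is attainable if and only if the same holds for every $n$ of its groups, and $n$ cannot be reduced.

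## 1 Introduction

When ProPublica reported unequal error rates for Black and White defendants under the COMPAS recidivism score (Angwin et al., 2016), the score's defenders answered that defendants in the same risk category reoffend at similar rates (Dieterich et al., 2016; Flores et al., 2016). Chouldechova (2017) and Kleinberg et al. (2017) explained why the two standards conflict. Camp (2025) then showed that the direction of the conflict is predictable. If a score is monotonically calibrated and its risk distributions satisfy the *monotone likelihood ratio property* (MLRP), then at every threshold the groups' selection rates, error rates and predictive values are ordered by their outcome rates. Gaebler & Goel (2025) give evidence that the MLRP holds approximately in lending, education and criminal justice.

Camp's results concern a continuous score, but an auditor usually sees only deciles, or labels such as Low, Medium and High. Binning does not preserve calibration (Corbett-Davies & Goel, 2018). Under the MLRP the higher-risk group sits nearer the top of every bin, and so has the higher outcome rate in it. In the COMPAS data, for example, 35.0% of Black defendants and 28.8% of White defendants rated Low reoffended. Which gaps of this kind can binning account for, and which show that the underlying score is miscalibrated?

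Some necessary conditions are known. The sign of the gap is a form of conditional association (Holland & Rosenbaum, 1986), and for two bins it is Lemma 6 of Camp (2025). Monotonicity alone places the risk at a threshold between the outcome rates of the adjacent bins, as in Manski & Tamer (2002). In causal inference the gap is the residual confounding left by a coarsened covariate (Cochran, 1968), and Ogburn & VanderWeele (2013) give monotonicity conditions under which adjusting for the bins reduces bias. More recently, Ou & Nabi (2026) express coarsening error as a within-bin covariance and bound its order under smoothness assumptions. Liu (2026) determines its sign under monotone selection, and derives treatment effect bounds by assuming that unobserved means lie within the range of the observed means in nearby bins. We know of no earlier necessary and sufficient condition for an arbitrary number of bins.

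This paper provides one. For two groups, we show that:

- a table comes from a monotonically calibrated model with the MLRP exactly when its gaps are nonnegative and two tridiagonal matrices are positive semidefinite,
- the possible risks at each threshold form an interval whose endpoints are continued fractions,
- the normalized gap that binning can sustain over a run of bins obeys a sharp bound, which falls from $1$ toward $1/4$ as the run lengthens,
- a violation may disappear when any two adjacent bins are merged, and
- a shifted pair of matrices determines how much miscalibration is needed to explain excessive gaps.

For several groups and $n$ bins, we give a recursion that decides the question. We also show that it is enough to examine the groups $n$ at a time, and that $n-1$ at a time is not enough.

Two classical tools are used, and we prove both in the form needed. One is the bound on the covariance of bounded variables with known means (see Hössjer & Sjölander, 2022). The other is the link between tridiagonal matrices and chain sequences (Wall, 1948; Ismail & Li, 1992). We close by applying the criterion to the COMPAS risk categories.

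## 2 Main Results

A model assigns a real score to each member of groups $1,\dots,k$, and $p_i$ denotes the density of the score in group $i$. "Increasing" is meant in the weak sense. We use the conventions $0/0=0$ and $v/0=\infty$ for $v>0$.

**Definition 1.** A model is *monotonically calibrated* if there is an increasing $c:\mathbb R\to[0,1]$ such that, in every group, the probability of a positive outcome at score $x$ is $c(x)$. It is *well-calibrated* if its scores lie in $[0,1]$ and $c(x)=x$ there. We write $p\succeq_{lr}q$ if $p(x_0)q(x_1)\le p(x_1)q(x_0)$ for almost every pair $x_0<x_1$. The model satisfies the *MLRP* if $p_{i'}\succeq_{lr}p_i$ whenever $i<i'$.

Camp (2025) also excludes constant $c$, which matters only when all outcome rates below are equal.

**Definition 2.** A *table* with $n\ge2$ bins consists of masses $m_{ij}>0$ with $\sum_j m_{ij}=1$ and outcome rates $y_{ij}\in(0,1)$, for $1\le i\le k$ and $1\le j\le n$. It is *realizable* if there are a monotonically calibrated model satisfying the MLRP and thresholds $t_1<\dots<t_{n-1}$, dividing $\mathbb R$ into intervals $I_1,\dots,I_n$, such that

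$$m_{ij}=\int_{I_j}p_i(x)\,dx,\qquad m_{ij}y_{ij}=\int_{I_j}c(x)p_i(x)\,dx.$$

The *marginal risks* of the realization are $\tau_j=c(t_j)$. We also set $\tau_0=0$ and $\tau_n=1$.

A table with two bins is a list of confusion matrices. When discussing a pair of groups $i<i'$, we call them $Q$ and $P$ respectively, with densities $q$ and $p$, and write

$$m_j=m_{ij},\qquad y_j=y_{ij},\qquad L_j=\frac{m_{i'j}}{m_{ij}},\qquad \delta_j=y_{i'j}-y_{ij},\qquad v_j=L_j\delta_j .$$

We call $\delta_j$ the *gap* in bin $j$. The first lemma reduces the search for a model to a search for its marginal risks.

**Lemma 1.** *A table has a realization with marginal risks $\tau_1,\dots,\tau_{n-1}$ if and only if*

$$\tau_{j-1}\le y_{ij}\le\tau_j\qquad\text{for all } i,j,\tag{1}$$

*and every pair of groups has nonnegative gaps and satisfies*

$$\frac{v_j}{y_j-\tau_{j-1}}+\frac{v_{j+1}}{\tau_{j+1}-y_{j+1}}\le L_{j+1}-L_j\qquad(1\le j<n).\tag{2}$$

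*Proof.* ($\Rightarrow$) Condition (1) holds because $c$ is increasing. Fix a pair of groups. Then

$$2m_j^2v_j=\int_{I_j}\int_{I_j}\big(c(x_1)-c(x_0)\big)\big(p(x_1)q(x_0)-p(x_0)q(x_1)\big)\,dx_0\,dx_1\ge0 .$$

For $1\le j<n$, let $\lambda_j$ be the essential supremum of $p/q$ on $\{x<t_j: p(x)+q(x)>0\}$. By the MLRP it is at most the corresponding essential infimum above $t_j$, which is finite because $q$ has mass there. Thus $p\le\lambda_jq$ almost everywhere below $t_j$, and $p\ge\lambda_jq$ almost everywhere above $t_j$. In particular $L_j\le\lambda_j\le L_{j+1}$. Put $\lambda_0=0$. Expanding the integrands gives

$$0\le\frac1{m_j}\int_{I_j}(c-\tau_{j-1})(\lambda_jq-p)\,dx=(y_j-\tau_{j-1})(\lambda_j-L_j)-v_j\qquad(1\le j<n),\tag{3}$$

$$0\le\frac1{m_j}\int_{I_j}(\tau_j-c)(p-\lambda_{j-1}q)\,dx=(L_j-\lambda_{j-1})(\tau_j-y_j)-v_j\qquad(1\le j\le n).\tag{4}$$

So the two fractions in (2) are at most $\lambda_j-L_j$ and $L_{j+1}-\lambda_j$.

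($\Leftarrow$) Call $[u-1,u)$ *piece* $u$, for $1\le u\le 2n$, and put $t_j=2j$. Let $c=\tau_{j-1}$ on piece $2j-1$ and $c=\tau_j$ on piece $2j$, extended by $0$ to the left and $1$ to the right. If $\tau_{j-1}<\tau_j$, let $p_i$ take the constant values

$$m_{ij}\frac{\tau_j-y_{ij}}{\tau_j-\tau_{j-1}}\qquad\text{and}\qquad m_{ij}\frac{y_{ij}-\tau_{j-1}}{\tau_j-\tau_{j-1}}$$

on these two pieces. If $\tau_{j-1}=\tau_j$, let it equal $m_{ij}/2$ on both. By (1), this is a monotonically calibrated model with the required table and marginal risks.

For any pair of groups, the likelihood ratios on pieces $2j-1$ and $2j$ are

$$L_j-\frac{v_j}{\tau_j-y_j}\qquad\text{and}\qquad L_j+\frac{v_j}{y_j-\tau_{j-1}},$$

ignoring pieces on which both densities vanish. The ratio increases within each bin because $v_j\ge0$. Inequality (2) says exactly that it increases from piece $2j$ to piece $2j+1$. Hence the MLRP holds. □

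Inequality (2) links $\tau_{j-1}$ to $\tau_{j+1}$ and does not involve $\tau_j$. The even and odd thresholds therefore pose separate problems. Lemmas 3–7 concern two groups, for which each of these problems is described by a matrix.

**Definition 3.** For a two-group table with nonnegative gaps, set $y_0=0$, $y_{n+1}=1$, $L_0=0$, and

$$a_j=y_{j+1}-y_j\quad(0\le j\le n),\qquad b_j=L_{j+1}-L_j\quad(0\le j<n).$$

The *gap matrices* of the table are

$$J_0=\begin{pmatrix}a_0&\sqrt{v_1}&&\\ \sqrt{v_1}&b_1&\sqrt{v_2}&\\ &\sqrt{v_2}&a_2&\ddots\\ &&\ddots&\ddots\end{pmatrix},\qquad 
J_1=\begin{pmatrix}b_0&\sqrt{v_1}&&\\ \sqrt{v_1}&a_1&\sqrt{v_2}&\\ &\sqrt{v_2}&b_2&\ddots\\ &&\ddots&\ddots\end{pmatrix}.$$

Each diagonal alternates for as long as its entries are defined. The longer matrix ends with $a_n$, and the shorter ends with $a_{n-1}$.

**Definition 4.** Let $J$ be a symmetric tridiagonal matrix with diagonal $d_0,\dots,d_N$ and off-diagonal $\sqrt{v_1},\dots,\sqrt{v_N}$, where $N\ge1$. A *splitting* of $J$ is a choice of $s_j,r_j\ge0$ with $d_j=s_j+r_j$ for all $j$ and $r_{j-1}s_j\ge v_j$ for $1\le j\le N$. It is *strict at $j$* if $r_{j-1}s_j>v_j$.

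The next lemma is a standard fact about chain sequences (Wall, 1948).

**Lemma 2.** *The matrix $J$ is positive semidefinite if and only if it has a splitting. In that case the possible values of $s_j$ form the interval $[f_j,\,d_j-g_j]$, where*

$$f_0=0,\quad f_j=\frac{v_j}{d_{j-1}-f_{j-1}},\qquad g_N=0,\quad g_{j-1}=\frac{v_j}{d_j-g_j}.$$

*If all $v_j>0$, then the following are equivalent: $J$ is positive definite; some splitting is strict at one index; some splitting is strict at every index.*

*Proof.* A splitting writes the quadratic form of $J$ as a sum of nonnegative terms,

$$s_0z_0^2+r_Nz_N^2+\sum_{j=1}^N\big(r_{j-1}z_{j-1}^2+2\sqrt{v_j}\,z_{j-1}z_j+s_jz_j^2\big).$$

Conversely, let $J$ be positive semidefinite. Elimination from the top gives nonnegative pivots $d_j-f_j$, and a zero pivot forces the next off-diagonal entry to vanish. So $s_j=f_j$ defines a splitting. Elimination from the bottom gives a splitting with $r_j=g_j$. By induction every splitting has $s_j\ge f_j$ and $r_j\ge g_j$. The set of splittings is convex, so all intermediate values occur.

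Now suppose all $v_j>0$, so that $r_{j-1},s_j>0$ for $1\le j\le N$ in any splitting. If a splitting is strict at $j$, a zero of the quadratic form has $z_{j-1}=z_j=0$. The neighboring terms then force every other coordinate to vanish, so $J$ is positive definite. If $J$ is positive definite, it remains so when all $v_j$ are slightly increased, and a splitting of the new matrix is an everywhere strict splitting of $J$. □

We can now characterize the realizable two-group tables.

**Lemma 3.** *A two-group table is realizable if and only if its gaps are nonnegative and $J_0$ and $J_1$ are positive semidefinite. In that case, for $1\le j<n$, the values of $\tau_j$ over all realizations form the interval $[y_j+f_j,\ y_{j+1}-g_j]$, with $f_j$ and $g_j$ computed in the gap matrix containing $a_j$.*

*Proof.* Given a realization, write

$$a_j=(\tau_j-y_j)+(y_{j+1}-\tau_j),\qquad b_j=(\lambda_j-L_j)+(L_{j+1}-\lambda_j),\tag{5}$$

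and take the first summand as $s_j$ and the second as $r_j$. All summands are nonnegative. The condition $r_{j-1}s_j\ge v_j$ is (3) in the matrix containing $a_{j-1}$ and $b_j$, and is (4) in the matrix containing $b_{j-1}$ and $a_j$. By Lemma 2, both matrices are positive semidefinite.

Conversely, take splittings of both matrices. We may assume $s_0=0$ in both and $r_n=0$ in the longer one, since this only increases the products and changes no $s_j$ with $1\le j<n$. Define $\tau_j$ and $\lambda_j$ by (5). Then $\tau_0=\lambda_0=0$, $\tau_n=1$, and the right sides of (3) and (4) are nonnegative, which gives (2). As $\lambda_{j-1}\ge0$, (4) also gives $\delta_j\le\tau_j-y_j$. Hence $\tau_{j-1}\le y_j\le y_j+\delta_j\le\tau_j$, which is (1), and Lemma 1 supplies a realization. The range of $\tau_j=y_j+s_j$ follows from Lemma 2. □

Written out, the sharp bounds are

$$y_j+\cfrac{v_j}{b_{j-1}-\cfrac{v_{j-1}}{a_{j-2}-\cdots}}\ \le\ \tau_j\ \le\ y_{j+1}-\cfrac{v_{j+1}}{b_{j+1}-\cfrac{v_{j+2}}{a_{j+2}-\cdots}},\tag{6}$$

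where the fraction on the right is absent for $j=n-1$. With no gaps, (6) reduces to the interval $[y_j,y_{j+1}]$ given by monotonicity alone. Larger gaps narrow the interval, so apparent miscalibration carries information about the marginal risks.

The models built in Lemma 1 are step functions. The next lemma shows that much stronger assumptions remove only boundary cases.

**Lemma 4.** *A two-group table is realized by a well-calibrated model with $p,q>0$ and $p/q$ strictly increasing on $(0,1)$ if and only if its gaps are positive and $J_0$ and $J_1$ are positive definite.*

*Proof.* For such a model, the double integral in Lemma 1 and the integrals in (3) and (4) are all positive, so Lemma 2 applies.

Conversely, choose everywhere strict splittings and define $\tau_j,\lambda_j$ as in Lemma 3. After decreasing $\tau_{n-1}$ slightly if necessary, we have $\tau_{j-1}<y_j<\tau_j$ for all $j$. Put $t_j=\tau_j$. On $[\tau_{j-1},\tau_j)$ choose $q>0$ with mass $m_j$ and conditional mean $y_j$. By concentrating $q$ near the two endpoints, we can make its conditional variance $w_j$ arbitrarily close to $(y_j-\tau_{j-1})(\tau_j-y_j)$. On the same interval set

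$$p(x)=q(x)\Big(L_j+\frac{v_j}{w_j}(x-y_j)\Big).$$

Then $p$ has mass $m_jL_j$ and first moment $m_jL_j(y_j+\delta_j)$ there, as required. The ratio $p/q$ is strictly increasing on the bin. Its value at the left end approaches $L_j-v_j/(\tau_j-y_j)>\lambda_{j-1}$. For $j<n$, its limit at the right end approaches $L_j+v_j/(y_j-\tau_{j-1})<\lambda_j$. So $p/q$ can be made positive and strictly increasing throughout. □

To compare gaps across tables, we measure them against the changes between neighboring bins.

**Definition 5.** If all $a_j$ and $b_j$ are positive, the *normalized gap* in bin $j<n$ is

$$\rho_j=\frac{L_j\delta_j}{\sqrt{a_{j-1}a_j\,b_{j-1}b_j}}.$$

Roughly, $\rho_j$ is the gap divided by the product of the step in outcome rate and the step in log likelihood ratio. For example, if $c(x)=x$, $q(x)=1$ and $p(x)=2x$ on $[0,1]$, with bins of equal width, then $\rho_j=1/12$ for $1<j<n$.

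**Lemma 5.** *In a realizable two-group table with all $a_j,b_j>0$, any $\ell$ consecutive indices in $\{1,\dots,n-1\}$ include one with*

$$\rho_j\le\kappa_\ell:=\frac1{4\cos^2\big(\pi/(\ell+2)\big)}.$$

*The constant is best possible for every $\ell<n$.*

*Proof.* For $0\le j<n$, put $\alpha_j=(\tau_j-y_j)/a_j$, $\beta_j=(\lambda_j-L_j)/b_j$ and $\gamma_j=(\alpha_j+\beta_j)/2$. These lie in $[0,1]$. Multiplying the bounds on $v_j$ in (3) and (4), and then using the AM–GM inequality, gives

$$\rho_j\le\sqrt{(1-\alpha_{j-1})(1-\beta_{j-1})}\,\sqrt{\alpha_j\beta_j}\le(1-\gamma_{j-1})\gamma_j .$$

Let $\rho$ be the smallest normalized gap in the run. The $\gamma_j$ give a splitting of the tridiagonal matrix of order $\ell+1$ with diagonal $1$ and off-diagonal $\sqrt\rho$. Its least eigenvalue, $1-2\sqrt\rho\cos(\pi/(\ell+2))$, is therefore nonnegative, so $\rho\le\kappa_\ell$.

For sharpness, given parameters $\rho_1,\dots,\rho_n\in[0,1]$, consider the table

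$$m_j=\frac1n,\qquad y_j=\frac j{n+1},\qquad L_j=\frac{2j}{n+1},\qquad\delta_j=\frac{\rho_j}{j(n+1)}.\tag{7}$$

Here $a_j=1/(n+1)$ and $b_j=2/(n+1)$, and the normalized gaps are $\rho_1,\dots,\rho_{n-1}$. After rescaling rows and columns, both gap matrices have diagonal $1$ and off-diagonal $\sqrt{\rho_j}$. They are positive semidefinite if $\rho_j=\kappa_\ell$ on the run and $\rho_j=0$ elsewhere. □

The constants $\kappa_1=1$, $\kappa_2=1/2$, $\kappa_3\approx0.382,\dots$ are those of the largest constant chain sequences (Ismail & Li, 1992). They decrease because a large gap in one bin uses up variation in $c$ and $p/q$ that its neighbors would need. The next lemma shows that this effect can involve the whole table.

**Lemma 6.** *For every $n\ge3$ there is a two-group table with $n$ bins that is not realizable, but becomes realizable when any two adjacent bins are merged.*

*Proof.* Take (7) with $\rho_1=\dots=\rho_n=\rho$. By Lemma 3 and the eigenvalue formula above, it is realizable exactly when $\rho\le\kappa_n$. We show that at $\rho=\kappa_n$ every merged table has positive gaps and positive definite gap matrices. By continuity this persists for slightly larger $\rho$, which proves the lemma.

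Take a realization at $\rho=\kappa_n$ of the form built in Lemma 1, and merge bins $j$ and $j+1$. The same model realizes the merged table. The merged gap is positive because $\delta_j,\delta_{j+1}>0$, $y_j<y_{j+1}$ and $L_j<L_{j+1}$.

Since all gaps are positive, (3) and (4) give $\tau_{j-1}<y_j<\tau_j<\tau_{j+1}$, and also $L_{j+1}<\lambda_{j+1}$ if $j+1<n$. On piece $2j$ we therefore have

$$q>0,\qquad \tau_{j-1}<c<\tau_{j+1},\qquad \lambda_{j-1}\le L_j<p/q\le L_{j+1}.$$

So the integral in (4) for the merged bin is positive. If $j+1<n$, the integral in (3) for that bin is positive too. Both splittings (5) of the merged table are then strict at one index, and Lemma 2 applies.

If $j+1=n$, the integral in (4) handles the longer matrix. In the shorter matrix, the last entry has $r_N\ge y_{n-1}-\tau_{n-2}>0$. Moving this amount into $s_N$ makes the splitting strict at $N$. □

Further merging preserves realizability. Thus at each threshold, the confusion matrices of this table come from a monotonically calibrated model with the MLRP, and satisfy every inequality implied by those assumptions. The table also has increasing $L_j$ and satisfies $0<\delta_j\le y_{j+1}-y_j$. These conditions together do not detect the violation.

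When the gaps are too large, we can ask how much miscalibration is needed to produce them. For $0\le\varepsilon<a_n$, define $J_0(\varepsilon)$ and $J_1(\varepsilon)$ as in Definition 3, but with $\delta_j$ replaced by $(\delta_j-\varepsilon)^+$ and $a_n$ by $a_n-\varepsilon$. The gaps may now have either sign.

**Lemma 7.** *For a two-group table and $0\le\varepsilon<a_n$, the following are equivalent:*

- *the table is produced by binning a model with $p\succeq_{lr}q$ and group-specific outcome probabilities $c_P,c_Q:\mathbb R\to[0,1]$, where $c_Q$ is increasing and $c_P\le c_Q+\varepsilon$;*
- *$J_0(\varepsilon)$ and $J_1(\varepsilon)$ are positive semidefinite.*

*Proof.* Given such a model, apply (3) and (4) with $c=c_Q$ for $j<n$. They hold with $\delta_j$ replaced by

$$\frac{1}{m_jL_j}\int_{I_j}c_Q\,p\,dx-y_j\ \ge\ \delta_j-\varepsilon .$$

On the last bin, $(1-c_P)p\ge\lambda_{n-1}(1-c_P)q\ge\lambda_{n-1}(1-\varepsilon-c_Q)q$ almost everywhere. Integrating gives

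$$L_n(\delta_n-\varepsilon)\le(L_n-\lambda_{n-1})(a_n-\varepsilon).$$

All the upper bounds are nonnegative, so we may take positive parts. Then (5), with $\tau_n$ and $y_{n+1}$ both replaced by $1-\varepsilon$, gives splittings of the two matrices.

Conversely, run the constructions of Lemmas 3 and 1 with upper endpoint $1-\varepsilon$ in place of $1$. They give densities $p\succeq_{lr}q$ and an increasing $c\le1-\varepsilon$ with the required masses, rates $y_j$ for $Q$, and gaps $(\delta_j-\varepsilon)^+$. Set $c_Q=c$, and on $I_j$ set

$$c_P=\frac{y_j+\delta_j}{y_j+(\delta_j-\varepsilon)^++\varepsilon}\,(c+\varepsilon).$$

The fraction lies in $(0,1]$, and $P$ has outcome rate $y_j+\delta_j$ in bin $j$. □

If some $\varepsilon$ in this range passes, the least one is therefore the sharp lower bound on $\sup_x(c_P(x)-c_Q(x))^+$. The lemma does not require $c_P$ to be increasing.

We now return to $k$ groups. Different pairs may require incompatible marginal risks, and the next two lemmas determine how many groups such a conflict can involve.

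**Lemma 8.** *A table with $n$ bins is realizable if every subtable consisting of at most $n$ of its groups is realizable.*

*Proof.* Since $n\ge2$, all gaps are nonnegative, so $y_{1j}\le\dots\le y_{kj}$. Put $y_{1,n+1}=1$, $\sigma_0=0$ and $\sigma_1=y_{k1}$. For $1\le j<n$, as long as $\sigma_{j-1}\le y_{1j}$, define

$$\sigma_{j+1}=\min\big\{z\ge y_{k,j+1}:\ \text{(2) holds at } j \text{ for all pairs, with }\tau_{j-1}=\sigma_{j-1},\ \tau_{j+1}=z\big\},\tag{8}$$

where $\min\emptyset=\infty$. The left side of (2) is increasing in $\tau_{j-1}$ and decreasing in $\tau_{j+1}$, and each pair restricts $z$ to a closed half-line or to the empty set. So the value in (8) is forced either by a single pair or by the bound $z\ge y_{k,j+1}$ from group $k$.

We claim that $\sigma_j\le y_{1,j+1}$ for all $j\le n$. Suppose this first fails at $j=h$. For each of $\sigma_h,\sigma_{h-2},\dots$ with index at least $2$, select the one or two groups that force it. If $h$ is odd, also select group $k$, which forces $\sigma_1$. This selects at most $h$ groups. If $h<n$, add group $1$.

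The resulting subtable has at most $n$ groups, so it has a realization with marginal risks $\tau_j$. By the monotonicity of (2) and induction, $\tau_j\ge\sigma_j$ for all $j\le h$ of the same parity as $h$. But $\tau_h\le y_{1,h+1}$, by (1) if $h<n$ and by definition if $h=n$. This contradicts the choice of $h$.

Thus $\tau_j=\sigma_j$ for $j<n$, together with $\tau_n=1\ge\sigma_n$, satisfies Lemma 1 for the full table. □

**Lemma 9.** *For every $n\ge2$ there is a table with $n$ bins and $n$ groups that is not realizable, but becomes realizable when any one group is removed.*

*Proof.* Use the pieces and the function $c$ from Lemma 1, with $\tau_j=j/n$. To each odd $j<n$ assign a pair of groups, namely $(j,j+1)$ if $n$ is even and $(j+1,j+2)$ if $n$ is odd. These pairs cover all groups, except group $1$ when $n$ is odd.

Choose positive masses $W_{iu}$ for group $i$ on piece $u$ so that the cross ratio

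$$\frac{W_{iu}\,W_{i+1,u+1}}{W_{i,u+1}\,W_{i+1,u}}$$

equals $1$ when $u=2j$ and $(i,i+1)$ is assigned to $j$, and equals $2$ otherwise. Such masses are determined recursively from any positive first row and column. If $n$ is odd, replace $W_{1,2n}$ by $0$. Finally normalize each row.

This model satisfies the MLRP, and all gaps in its table are positive. It is the model that Lemma 1 builds from that table. Hence (2) is an equality at each odd $j$ for the assigned pair, and is strict in all other cases. The inequalities (1) are strict, except that $\tau_{n-1}=y_{1n}$ when $n$ is odd.

Now keep the table and $\tau_n=1$ fixed, and look for solutions of (1) and (2) with $\tau_0>0$.

For the full table there are none. By the equalities in (2), raising $\tau_0$ forces $\tau_2$ above $2/n$, then $\tau_4$ above $4/n$, and so on. This ends with $\tau_n>1$ if $n$ is even, and with $\tau_{n-1}>y_{1n}$ if $n$ is odd.

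After any group is removed, there is such a solution. If that group belongs to the pair assigned to $j$, all remaining inequalities (2) at $j$ are strict, so $\tau_{j-1}$ can be raised slightly. If $j\ge3$, this makes all inequalities (2) at $j-2$ strict, so $\tau_{j-3}$ can be raised, and we continue down to $\tau_0$. If $n$ is odd and group $1$ is removed, we begin instead by raising $\tau_{n-1}$.

Choose $\eta>0$ smaller than all these raised values of $\tau_0$ and all the $y_{ij}$. Replace each $y_{ij}$ by $(y_{ij}-\eta)/(1-\eta)$. Conditions (1) and (2) are unchanged when one increasing affine map is applied to all rates and marginal risks. So the conditions for the new table with $\tau_0=0$ are those for the old table with $\tau_0=\eta$. They have no solution for all $n$ groups, and have a solution for any $n-1$. □

The following theorem collects these results.

**Theorem 1.** *For a table with $n$ bins and any number of groups, the following are equivalent:*

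1. *The table is realizable.*
2. *Every subtable of at most $n$ groups is realizable.*
3. *All gaps are nonnegative, and the recursion (8) satisfies $\sigma_j\le y_{1,j+1}$ for $1\le j\le n$.*

*For two groups, these are also equivalent to:*

4. *All gaps are nonnegative, and $J_0$ and $J_1$ are positive semidefinite.*

*For a realizable two-group table, the possible marginal risks at each threshold are exactly those in (6). If its normalized gaps are defined, their minimum over any $\ell$ consecutive bins is at most $\kappa_\ell$, and this bound is sharp. The number $n$ in statement 2 cannot be reduced. For $n\ge3$, realizability of all coarser tables does not imply statement 1, even for two groups.*

*Proof.* Statement 1 implies statement 2 by restriction. The proof of Lemma 8 shows that 2 implies 3 and that 3 implies 1. Lemma 3 gives the equivalence with 4 and the bounds (6). The remaining assertions are Lemmas 5, 9 and 6. □

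## 3 COMPAS Analysis

Table 1 gives two-year recidivism by risk category in ProPublica's data (Larson et al., 2016), with $Q$ the White defendants and $P$ the Black defendants. To illustrate the criterion, we treat the observed proportions as exact.

| Category | White (reoffended/total) | Black (reoffended/total) | $y_j$ | $\delta_j$ | $L_j$ | $v_j$ |
|---|---|---|---|---|---|---|
| Low | 461/1600 | 532/1522 | 0.288 | 0.061 | 0.632 | 0.0388 |
| Medium | 310/578 | 628/1149 | 0.536 | 0.010 | 1.320 | 0.0135 |
| High | 195/276 | 741/1025 | 0.707 | 0.016 | 2.466 | 0.0405 |

Table 1: Recidivism by race and COMPAS risk category

The matrix $J_0$ has diagonal $(0.288,\,0.688,\,0.170)$ and pivots $(0.288,\,0.554,\,0.146)$. The matrix $J_1$ has diagonal $(0.632,\,0.248,\,1.146,\,0.293)$ and pivots $(0.632,\,0.187,\,1.074,\,0.256)$. Both are positive definite. By Lemma 4, the whole table, including the six-point gap in the Low category, is reproduced exactly by a well-calibrated score with a strictly increasing likelihood ratio and common thresholds. By (6), the marginal risk between Low and Medium lies in $[0.350,\,0.523]$, and the marginal risk between Medium and High lies in $[0.561,\,0.707]$.

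How large could the Medium gap be, with the other entries fixed? Monotone calibration alone allows 17.0 percentage points, the distance to the next White outcome rate. With the MLRP, the exact limit is 7.1 points, at which $J_0$ becomes singular.

Suppose, for example, that 720 Black defendants in the Medium category had reoffended, giving a gap of 9.0 points. The confusion matrices at each of the two thresholds would still be realizable, but the three-category table would not be. By Lemma 7, any model with the MLRP and an increasing White outcome curve would then have scores at which Black defendants' risk exceeds White defendants' risk by more than 1.4 points.

Finer scales leave much less room. Consider ten bins in which $y_j$ rises by six points and $L_j$ by 25% from each bin to the next. Monotonicity permits a six-point gap in every interior bin. Lemma 5 shows that at least one of the eight interior gaps is at most $0.06\sqrt{0.2\cdot0.25}\,\kappa_8$, which is below 0.4 points.

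These calculations concern population tables. Sampling error can be handled conservatively because, by Lemma 2, positive semidefiniteness is preserved when diagonal entries increase or the $v_j$ decrease. One can take simultaneous upper confidence bounds for the $a_j$ and $b_j$ and nonnegative lower bounds for the $v_j$, and reject realizability if either resulting matrix has a negative eigenvalue.

## 4 Conclusion

Under monotone calibration and the MLRP, unequal outcome rates within risk categories are to be expected, and we have determined exactly how unequal they can be. The limit depends on the table as a whole. A violation can be absent from every coarser table, and from every comparison of fewer than $n$ groups. Audits that proceed one threshold or one pair of groups at a time can therefore miss evidence contained in the published counts.

A table that passes shows only that some calibrated score could have produced it. It does not show that the actual score is calibrated, or that the outcome and its use are fair. A table that fails rules out the combination of monotone calibration, the MLRP and common thresholds, and the MLRP within bins cannot be confirmed from the table itself. Where that assumption is credible, the claim that a calibration gap is an artifact of binning can be checked without access to the underlying score.

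## References

Julia Angwin, Jeff Larson, Surya Mattu, and Lauren Kirchner. Machine bias. *ProPublica*, 2016.

Wes Camp. Algorithmic fairness with monotone likelihood ratios. *Transactions on Machine Learning Research*, 2025. URL https://openreview.net/forum?id=mtoWaOgIKy.

Alexandra Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. *Big Data*, 5(2):153–163, 2017.

William G. Cochran. The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, 24(2):295–313, 1968.

Sam Corbett-Davies and Sharad Goel. The measure and mismeasure of fairness: A critical review of fair machine learning. *arXiv:1808.00023v2*, 2018.

William Dieterich, Christina Mendoza, and Tim Brennan. COMPAS risk scales: Demonstrating accuracy equity and predictive parity. Northpointe Inc., 2016.

Anthony W. Flores, Kristin Bechtel, and Christopher T. Lowenkamp. False positives, false negatives, and false analyses: A rejoinder to "Machine bias". *Federal Probation*, 80(2):38–46, 2016.

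Johann D. Gaebler and Sharad Goel. A simple, statistically robust test of discrimination. *Proceedings of the National Academy of Sciences*, 122(10):e2416348122, 2025.

Paul W. Holland and Paul R. Rosenbaum. Conditional association and unidimensionality in monotone latent variable models. *The Annals of Statistics*, 14(4):1523–1543, 1986.

Ola Hössjer and Arvid Sjölander. Sharp lower and upper bounds for the covariance of bounded random variables. *Statistics & Probability Letters*, 182:109323, 2022.

Mourad E. H. Ismail and Xin Li. Bound on the extreme zeros of orthogonal polynomials. *Proceedings of the American Mathematical Society*, 115(1):131–140, 1992.

Jon Kleinberg, Sendhil Mullainathan, and Manish Raghavan. Inherent trade-offs in the fair determination of risk scores. In *8th Innovations in Theoretical Computer Science Conference*, pp. 43:1–43:23, 2017.

Jeff Larson, Surya Mattu, Lauren Kirchner, and Julia Angwin. How we analyzed the COMPAS recidivism algorithm. *ProPublica*, 2016.

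Cenchen Liu. Lost in the bins: Treatment effects with discretized covariates. *arXiv:2611.14789*, 2026.

Charles F. Manski and Elie Tamer. Inference on regressions with interval data on a regressor or outcome. *Econometrica*, 70(2):519–546, 2002.

Elizabeth L. Ogburn and Tyler J. VanderWeele. Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. *Biometrika*, 100(1):241–248, 2013.

Xiaxian Ou and Razieh Nabi. Coarsening bias from variable discretization in causal functionals. *arXiv:2602.22083*, 2026.

H. S. Wall. *Analytic Theory of Continued Fractions*. Van Nostrand, 1948.
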